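\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\title{A Short Proof That 1-Resilient 3-Coloring Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newtheorem{thm}{Theorem}
\newtheorem{obs}{Observation}
\newtheorem{prob}{Problem}


\begin{document}
\maketitle

\begin{abstract}
A 3-colorable graph is 1-resiliently 3-colorable if no single new edge destroys
its 3-colorability. Kun and Reyzin proved that finding a 3-coloring of such a
graph is NP-hard. We give a short, elementary proof of their theorem, including
the hardness of distinguishing these graphs from graphs that are not
3-colorable. The reduction starts from hypergraph 2-coloring, its only gadget
is a triangle, and resilience is verified by hand in two cases.
\end{abstract}

\section{Introduction and related work}

One way to understand an NP-hard search problem is to ask how much slack its
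instances can have before it becomes easy. Kun and Reyzin~\cite{KR14} measure
this slack by \emph{resilience}, the number of extra constraints that an
instance can always absorb while remaining solvable. For graph coloring the
extra constraints are edges. Their main theorem says that one edge of slack
does not help: 3-coloring stays NP-hard on graphs that are promised to be
3-colorable no matter which edge is added.

Their proof passes from 3-SAT to a resilient version of 6-SAT, and then builds
a graph from gadgets for literals, negations, and six-literal clauses. The
resilience of the individual gadgets is a finite check, for which they suggest
a computer search. The resilience of the whole graph is divided into eight
cases according to where the new edge falls.

We prove the same theorem by a small change to Lov\'asz's classical reduction
from hypergraph 2-coloring to graph 3-coloring~\cite{Lovasz73}. That reduction
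enforces each hyperedge of size three with a triangle, and it bars the third
color from the hypergraph's vertices by joining them all to a base vertex. We
relax this ban so that \emph{one} vertex, any one, may use the third color,
which turns out to be enough to accommodate any new edge. To keep the reduction
sound we start with two copies of the hypergraph, since the exceptional vertex
can lie in only one of them. The only outside result we use is the NP-hardness
of hypergraph 2-coloring.

The rest of this section surveys earlier work. Section~\ref{sec:hypergraphs}
makes the hypergraph resilient, and Section~\ref{sec:graphs} defines resilient
graph coloring and describes the triangle gadget. Section~\ref{sec:main}
combines the two to prove the theorem, and Section~\ref{sec:discussion}
discusses the limits of the construction.

\subsection{Related work on resilience}

Graphs that stay 3-colorable under the addition of any edge have also been
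studied under the name \emph{unfrozen}~\cite{BC05}, and
Beacham~\cite{Beacham00} showed that recognizing them is NP-complete. Abramsky,
Gottlob, and Kolaitis~\cite{AGK13} consider the stronger property of
\emph{2-robustness}, under which every proper coloring of two vertices extends
to the whole graph. Their reduction outputs graphs that are either 2-robustly
3-colorable or not 3-colorable, so it also implies the theorem of Kun and
Reyzin. Our account of these results follows Jackson~\cite{Jackson15}, who
reproves the latter through a chain of robust satisfiability problems.

Ham and Jackson~\cite{HJ16} extend such gap results to a broad class of
constraint satisfaction problems. One of their steps shows that gadget
reductions turn sufficiently robust instances into robust instances, and our
passage from hypergraphs to graphs follows the same principle. We do not
recover the stronger robustness statements. For resilience it is enough to make
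two given vertices differ, and the triangle gadget passes exactly this property
from a hypergraph to a graph.

Two ideas in Section~\ref{sec:hypergraphs} are adapted from Kun and
Reyzin~\cite{KR14}. They make a formula resilient by taking disjoint copies of
which only one must be satisfied. They also note that a spare color makes any
$k$-colorable graph 1-resiliently $(k+1)$-colorable. Our contribution is to
combine these ideas by rationing the spare color.

\subsection{Previous work on coloring}

The hardness of hypergraph 2-coloring and the use of odd cycles to simulate
hyperedges are due to Lov\'asz~\cite{Lovasz73}. The triangle is also familiar
from the textbook reduction of 3-SAT to 3-coloring~\cite{GJS76}, and the facts
about it in Observation~\ref{obs:triangle} are standard.

Much deeper results on approximate coloring offer other routes to the theorem.
It is NP-hard to 3-color a graph that has a homomorphism to the
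5-cycle~\cite{BBKO21,KO19}. Such a graph is 1-resiliently 3-colorable, because
each of its vertices has a monochromatic neighborhood in some 3-coloring, and
so has a choice of two colors. Similarly, the hardness of coloring a
2-colorable 3-uniform hypergraph with three colors~\cite{DRS05} could take the
place of our Lemma~\ref{lemma:doubling}. The cited proofs rest on PCP
machinery, and we use none of them.

\section{Resilient hypergraph coloring}\label{sec:hypergraphs}

All our hypergraphs are 3-uniform: each hyperedge is a \emph{triple} of
distinct vertices. A coloring of the vertices is \emph{proper} if no triple is
monochromatic. We call the three colors white, black, and gray.

\begin{prob}[hypergraph 2-coloring]\label{prob:hypergraph}
Given a 3-uniform hypergraph, decide whether it has a proper 2-coloring.
\end{prob}

This problem, also known as monotone not-all-equal 3-SAT, is
NP-complete~\cite{Lovasz73}.\footnote{The result is sometimes stated with
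hyperedges of size two allowed. Such a hyperedge $\{x,y\}$ can be replaced by
$\{x,y,p\}$, $\{x,y,q\}$, $\{x,y,s\}$, and $\{p,q,s\}$, where $p,q,s$ are new.}

A coloring \emph{separates} two vertices if it gives them different colors. We
call a 3-colorable hypergraph \emph{resilient} if every two distinct vertices
are separated by some proper 3-coloring.

\begin{lemma}[doubling]\label{lemma:doubling}
Given a hypergraph $H$, form $H'$ by taking two disjoint copies of $H$, adding
a new vertex $b$, and adding every triple that contains $b$. If $H'$ is
3-colorable, then $H$ is 2-colorable. If $H$ is 2-colorable, then $H'$ is
3-colorable and resilient.
\end{lemma}
\begin{proof}
In a proper 3-coloring of $H'$, at most one other vertex shares the color of
$b$. So one of the two copies of $H$ avoids that color and is properly
2-colored.

Conversely, color both copies properly with white and black, and color $b$
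gray. This coloring of $H'$ is proper. If it fails to separate two given
vertices, then they are both white or both black, and we recolor one of them
gray. The result is still proper, since only two vertices are gray and no
triple has become all white or all black. \hfill $\square$
\end{proof}

\section{Resilient graph coloring and the triangle gadget}\label{sec:graphs}

\subsection{Problem definition}

\begin{prob}[resilient coloring~\cite{KR14}]
A $k$-colorable graph is \emph{$r$-resiliently $k$-colorable} if every graph
obtained from it by adding $r$ edges is $k$-colorable. Given a graph with this
property, find a proper $k$-coloring of it.
\end{prob}

In particular, a 3-colorable graph is 1-resiliently 3-colorable exactly when
every two distinct nonadjacent vertices are separated by some proper
3-coloring.

\subsection{An observation on triangles}

To \emph{attach a triangle} to vertices $x,y,z$ is to add three new, mutually
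adjacent vertices $x',y',z'$ together with the edges $xx'$, $yy'$, and $zz'$
(Figure~\ref{fig:triangle}).

\begin{obs}\label{obs:triangle}
Suppose that each of $x,y,z$ has been given one of the three colors.
\begin{enumerate}
\item[(a)] If they all have the same color, then the attached triangle cannot
be properly colored.
\item[(b)] If $y$ and $z$ have different colors, then it can be, and we may
prescribe for $x'$ any color other than that of $x$.
\end{enumerate}
\end{obs}
\begin{proof}
In (a), only two colors are available to the triangle. In (b), at least one of
$y,z$ is colored differently from $x'$, and by symmetry we may assume it is
$y$. Give $z'$ the color of $y$, which differs from the colors of $z$ and $x'$.
The neighbors $y,z',x'$ of $y'$ now use only two colors, and $y'$ takes the
third. \hfill $\square$
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
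\node (x) at (-1.5,0) {$x$};
\node[fill=gray!45] (xp) at (0,0) {$x'$};
\node[fill=black,text=white] (yp) at (1.2,0.65) {$y'$};
\node (zp) at (1.2,-0.65) {$z'$};
\node (y) at (2.7,0.65) {$y$};
\node[fill=black,text=white] (z) at (2.7,-0.65) {$z$};
\draw (x)--(xp) (y)--(yp) (z)--(zp) (xp)--(yp) (yp)--(zp) (zp)--(xp);
\end{tikzpicture}
\caption{A triangle attached to $x,y,z$, colored as in
Observation~\ref{obs:triangle}(b).}
\label{fig:triangle}
\end{figure}

\section{Hardness of 1-resilient 3-coloring}\label{sec:main}

\begin{thm}[Kun and Reyzin~\cite{KR14}]\label{thm:main}
It is NP-hard to distinguish 1-resiliently 3-colorable graphs from graphs that
are not 3-colorable. Consequently, finding a 3-coloring of a 1-resiliently
3-colorable graph is NP-hard.
\end{thm}
\begin{proof}
Let $H$ be an instance of Problem~\ref{prob:hypergraph}, and form $H'$ as in
Lemma~\ref{lemma:doubling}. Build a graph $G$ by starting with the vertices of
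$H'$ and attaching a separate triangle to each triple of $H'$. This takes
polynomial time.

No edge joins two different attached triangles, so they can be colored
independently. By Observation~\ref{obs:triangle}, a 3-coloring of the vertices
of $H'$ therefore extends to a proper 3-coloring of $G$ if and only if it is
proper for $H'$. By Lemma~\ref{lemma:doubling}, $G$ is 3-colorable if and only
if $H$ is 2-colorable.

Now suppose $H$ is 2-colorable, so that $H'$ is resilient. Given distinct
nonadjacent vertices $u,v$ of $G$, we find a proper 3-coloring of $G$ that
separates them.

\emph{Both vertices lie in $H'$.} Take a proper 3-coloring of $H'$ that
separates them, and extend it to $G$.

\emph{One of them lies in an attached triangle.} Say $u=x'$ in the triangle $T$
attached to $x,y,z$. Take a proper 3-coloring of $H'$ that separates $y$ and
$z$, and extend it to every attached triangle except $T$. Since $v$ is not
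adjacent to $u$, it lies outside $T$ and has now been colored. Give $u$ a color
different from those of $x$ and $v$, and finish $T$ by
Observation~\ref{obs:triangle}(b).

Thus $G$ is 1-resiliently 3-colorable if $H$ is 2-colorable, and is not
3-colorable otherwise. Finally, a polynomial-time algorithm for 3-coloring
1-resiliently 3-colorable graphs would tell these cases apart: run it on $G$ up
to its time bound, and check whether it has output a proper 3-coloring.
\hfill $\square$
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

Kun and Reyzin~\cite{KR14} showed that 3-resiliently 3-colorable graphs can be
3-colored in polynomial time, and asked about resilience two. Our construction
does not answer this question. Adding the two edges $xy'$ and $xz'$ to an
attached triangle creates a $K_4$, so any reduction for resilience two must do
without this gadget.

Lov\'asz's reduction also works with longer odd cycles, which avoid this
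obstruction. It is natural to ask whether such cycles, combined with a larger
ration of the spare color and more copies of the instance, give a comparably
short proof of hardness for resilience two.

\begin{thebibliography}{99}

\bibitem{AGK13}
S.~Abramsky, G.~Gottlob, and P.~G. Kolaitis.
Robust constraint satisfaction and local hidden variables in quantum mechanics.
In \emph{IJCAI}, pages 440--446, 2013.

\bibitem{BBKO21}
L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al.
Algebraic approach to promise constraint satisfaction.
\emph{J. ACM}, 68(4), 2021.

\bibitem{Beacham00}
A.~Beacham.
\emph{The complexity of problems without backbones}.
Master's thesis, University of Alberta, 2000.

\bibitem{BC05}
A.~Beacham and J.~Culberson.
On the complexity of unfrozen problems.
\emph{Discrete Applied Mathematics}, 153:3--24, 2005.

\bibitem{DRS05}
I.~Dinur, O.~Regev, and C.~Smyth.
The hardness of 3-uniform hypergraph coloring.
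\emph{Combinatorica}, 25(5):519--535, 2005.

\bibitem{GJS76}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem{HJ16}
L.~Ham and M.~Jackson.
All or nothing: toward a promise problem dichotomy for constraint problems.
arXiv:1611.00886, 2016.

\bibitem{Jackson15}
M.~Jackson.
Flexible constraint satisfiability and a problem in semigroup theory.
arXiv:1512.03127, 2015.

\bibitem{KO19}
A.~Krokhin and J.~Opr\v{s}al.
The complexity of 3-colouring $H$-colourable graphs.
In \emph{FOCS}, 2019. arXiv:1904.03214.

\bibitem{KR14}
J.~Kun and L.~Reyzin.
On coloring resilient graphs.
In \emph{MFCS}, 2014. arXiv:1402.4376.

\bibitem{Lovasz73}
L.~Lov\'asz.
Coverings and colorings of hypergraphs.
In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and
Computing}, pages 3--12, 1973.

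\end{thebibliography}

\end{document}
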